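# Projected Opinion Dynamics on Structurally Balanced Directed Networks: Convergence or Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-topic projected opinion dynamics of Wankhede, Mandal, Martínez and Tallapragada, with quadratic utilities and one budget per agent, on directed signed networks. We fix the network and lower bounds on the preference weights, and let the number of topics and the agents' private data vary. For networks without negative cycles, we prove a dichotomy. If every strongly connected component is reversible or passes an eigenvalue test, all solutions converge exponentially. Otherwise, three topics already allow periodic solutions, and with sufficiently many topics the dynamics are universal. That is, for suitable private data, the successive crossings of a hyperplane follow any prescribed continuous self-map of a cube, with any prescribed error per step, for all time and on open sets of initial opinions and parameters. In particular, three agents with identical preferences, who would reach consensus without budgets, can be robustly chaotic with them. For arbitrary signed networks, we give sufficient conditions for both behaviors and characterize the sign patterns that force convergence.

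## I. Introduction

Households, firms and governments divide limited resources among competing uses, and they influence one another in doing so. Wankhede, Mandal, Martínez and Tallapragada [1] model this process as a projected dynamical system. On an undirected network their game has a potential, so opinions approach the equilibrium set however strong the antagonism is. Influence is seldom mutual, and [1] leaves directed signed networks open. One might expect at least the structurally balanced ones, which consist of two opposed factions, to behave simply. We determine exactly when they do. In every other case, budgets can make them behave arbitrarily.

*Literature review:* Structural balance is the usual source of order in signed opinion dynamics [2]. It makes a single topic a monotone system, and such systems have no attracting cycles [3]. For constrained network games, convergence is usually derived from a potential or from monotonicity and dominance conditions [4]. Łojasiewicz inequalities give convergence to a single point [5]. Our convergence proof adapts these ideas. Agent-specific opinion constraints on undirected networks are studied in [6]. Oscillations occur in the multi-topic model of [7], which couples the topics through an explicit belief system.

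The closest converse results are [8], for Lur'e systems, and [9, Prop. B.1], for best-response dynamics. They obtain non-convergence by designing a vector-valued nonlinearity or convex private costs. Arbitrary dynamics are known to occur in competitive systems [10] and in replicator learning [11], where the interactions are designed for the target. The model of [1] offers neither freedom. The network is given, utilities are separable across topics, and the topics interact only through one inequality per agent, with positive prices. In our last step we borrow from [12], [13] the idea of running a neural network on one nonlinear unit by time multiplexing.

*Statement of contributions:*

1. For networks without negative cycles, we give a necessary and sufficient condition for convergence under all admissible private data. It is exact for each fixed number $m\ge3$ of topics. When it fails and $m$ is unrestricted, the dynamics are robustly universal (Theorem 6.2).
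2. We prove universality for any signed network with a component that violates signed detailed balance and can lose stability through a simple zero eigenvalue (Theorem 5.7).
3. We show that the constant 2 in the "very weak antagonism" assumption of [1] separates convergence from universality on every strongly connected, balanced, irreversible network with an antagonistic link (Corollary 6.3). We also find all sign patterns that force convergence (Corollary 7.2).

For fixed weights with negative cycles, our conditions leave a gap.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ is the maximum norm or the matrix norm it induces. We write $[x]=\mathrm{diag}(x)$, and $\mathbf 1$ for the vector of ones. Inequalities and $x_+=\max(x,0)$ are entrywise. For an integrable kernel $G$ on $[0,\infty)$, we put $\|G\|_1=\int|G|$ and $(G*\nu)(t)=\int_0^\infty G(s)\nu(t-s)\,ds$. Finally, $e_d(t)=e^{-dt}$. Differential relations hold almost everywhere.

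## II. Preliminaries

We use four standard facts.

**(P1)** Let $\mathcal K$ be a compact polytope and $f$ an affine map. The system $\dot z=\mathcal P_{T_{\mathcal K}(z)}(-f(z))$, which projects $-f$ onto the tangent cone, has an equilibrium. Its Carathéodory solutions exist, are unique and depend continuously on $z(0)$ [14]. The velocity is the unique tangent vector for which $-f-\dot z$ lies in the normal cone and is orthogonal to $\dot z$.

**(P2)** An irreducible matrix with nonpositive off-diagonal entries has a simple real eigenvalue with positive left and right eigenvectors. All other eigenvalues have larger real parts (Perron–Frobenius).

**(P3)** The functions $e_1,e_2,\dots$ span a dense subspace of $L^1(0,\infty)$. This follows from the Weierstrass theorem by substituting $x=e^{-t}$.

**(P4)** Linear combinations of functions $(b+a^\top x)_+$ are dense in the continuous functions on a cube [15].

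## III. Modeling and Problem Setup

There are $n$ agents and $m$ topics. The weight $a_{ik}\in\mathbb R$, with $a_{ii}=0$, is the influence of $k$ on $i$. Agent $k$ is an *enemy* of $i$ if $a_{ik}<0$. We do not assume that $A=(a_{ik})$ is symmetric. As in [1], the opinion $z_i\in\mathbb R^m$ evolves by

$$\dot z_i=\mathcal P_{T_{\mathcal K_i}(z_i)}(-f_i(z)),\qquad f_i(z)=[w_i](z_i-p_i)+\sum_k a_{ik}(z_i-z_k),\tag{1}$$

in the budget set $\mathcal K_i=\{z_i\ge0: c_i^\top z_i\le B_i\}$. We write $\mathcal K=\prod_i\mathcal K_i$, and $z^j\in\mathbb R^n$ for the opinions on topic $j$.

An *instance* on $A$ consists of $m$, preference weights $w_i>0$, preferences $p_i\ge0$, prices $c_i>0$ and budgets $B_i>0$. Fix $\theta\in\mathbb R^n_{\ge0}$. An instance is *admissible* if $w_i^j>\theta_i$ for all $i,j$. Thus $\theta=0$ admits all instances.

Let $L$ have entries $l_{ii}=\sum_ka_{ik}$ and $l_{ik}=-a_{ik}$ for $k\ne i$. For $w\in\mathbb R^n$, put $J(w)=[w]+L$. A *component* is a strongly connected component $S$ of the network, and $J_S(w)$ is the corresponding principal submatrix.

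**Definition 3.1 (Reversibility and criticality).** A component $S$ is *sign-reversible* if there are $q_i\ne0$ with $q_ia_{ik}=q_ka_{ki}$ for all $i,k\in S$. It is *reversible* if the $q_i$ can be taken positive.

We denote by $\lambda_S(\theta)$ the eigenvalue given by (P2) for the matrix on $S$ with diagonal entries $\theta_i+l_{ii}$ and off-diagonal entries $-|a_{ik}|$.

A matrix is *critical* if $0$ is an algebraically simple eigenvalue and all other eigenvalues have positive real parts. Its right and left null vectors $v,u$ are normalized by $u^\top v=1$. •

The sign of a directed cycle is the sign of the product of its weights. Some results use the following assumption, which holds on every structurally balanced network.

**(NC) (No negative cycles).** Every directed cycle is positive. •

We next define what it means for opinions to reproduce a dynamical system. A map $F$ on $[0,1]^d$ is extended to $\mathbb R^d$ by first projecting onto the cube.

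**Definition 3.2 (Emulation and universality).** Let $F:[0,1]^d\to[0,1]^d$ be continuous. An instance *emulates $F$ with accuracy $\eta$* if there are affine maps $\ell:\mathbb R^{mn}\to\mathbb R$ and $\Psi:\mathbb R^{mn}\to\mathbb R^d$, a continuous map $E:[0,1]^d\to\mathcal K$, and constants $r,\kappa,T>0$ with the following property. For each $x\in[0,1]^d$, the ball of radius $r$ about $E(x)$ lies in $\mathcal K$, and every solution starting in it satisfies:

**(E1)** The zeros of $\ell(z(t))$ are isolated. Those at which it passes from positive to negative form an infinite sequence $t_0<t_1<\cdots$, with $\kappa\le t_0\le T$ and $T/2\le t_{k+1}-t_k\le2T$. Moreover, $\frac d{dt}\ell(z(t))\le-\kappa$ for $|t-t_k|\le\kappa$.

**(E2)** The points $x_k=\Psi(z(t_k))$ satisfy $|x_0-x|\le\eta$ and $|x_{k+1}-F(x_k)|\le\eta$ for all $k\ge0$.

The emulation is *robust* if the same maps and constants work after every sufficiently small change of $A,w,p,c,B$. The pair $(A,\theta)$ is *universal* if, for all $d$, $F$ and $\eta>0$, some admissible instance robustly emulates $F$ with accuracy $\eta$. •

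By (E1), none of these solutions converges. Although (E2) allows an error at each step, it forces chaos in the exact dynamics.

**Lemma 3.3 (Universality implies robust chaos).** If $(A,\theta)$ is universal, then (1) has positive topological entropy for some admissible instance and all nearby parameters.

*Proof:* Take $d=1$, $\eta<1/5$, $F(1/5)=F(4/5)=0$ and $F(2/5)=F(3/5)=1$. Consider the solutions from the points $E(x)$. Suppose two of them stay within a small distance $\delta$ until time $2T(k+2)$. By (E1), their times $t_0,\dots,t_k$ differ by $O(\delta)$, uniformly in $k$. So do their values $x_0,\dots,x_k$, since speeds are bounded. In particular, each $x_k$ is continuous in $x$.

Choose any sequence $I_k\in\{[1/5,2/5],[3/5,4/5]\}$. The range of $x_0$ contains $[1/5,4/5]$. If the range of $x_k$ on a compact interval contains $[1/5,4/5]$, then $x_k$ maps some compact subinterval onto $I_k$. By (E2), the range of $x_{k+1}$ on that subinterval again contains $[1/5,4/5]$. Hence some solution has $x_k\in I_k$ for all $k$. For a fixed small $\delta$, this gives $2^{k+1}$ solutions that are $\delta$-separated by time $2T(k+2)$. ∎

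*Objectives:* We seek to decide, from $A$ and $\theta$ alone, whether all admissible instances converge, and to describe what can happen when they do not.

## IV. Asymptotic Behavior of Opinions

The following sufficient condition holds on every signed network.

**Theorem 4.1 (Exponential convergence).** Suppose that each component $S$ is reversible or has $\lambda_S(\theta)\ge0$. Then every solution of every admissible instance converges exponentially to an equilibrium. The constants may depend on the solution.

*Proof:* We treat the components in the order of influence. Suppose that all agents upstream of $S$ converge exponentially. Then $f_i=\bar f_i(z_S)-g_i(t)$ for $i\in S$, where $\bar f$ is affine and $\|g(t)\|=O(e^{-\alpha t})$ for some $\alpha>0$.

First let $\lambda_S(\theta)\ge0$. Take an equilibrium $\bar z_S$ of the projected system for $\bar f$. Put $r_i=\|z_i-\bar z_i\|$ and $\gamma=\min_{i,j}(w_i^j-\theta_i)>0$. Monotonicity of normal cones gives

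$$\dot r_i\le-(\gamma+\theta_i+l_{ii})r_i+\sum_{k\in S}|a_{ik}|r_k+\|g_i\|.$$

With the positive left eigenvector $q$ from (P2), we obtain $q^\top\dot r\le-\gamma q^\top r+O(e^{-\alpha t})$. Thus $r$ decays exponentially.

Next let $S$ be reversible. Then $q_i\bar f_i=\nabla_iV$ for a quadratic function $V$. By (P1), $\dot V=\sum_iq_i(g_i^\top\dot z_i-\|\dot z_i\|^2)$. For large $C$, the function $\widetilde V=V+Ce^{-2\alpha t}$ therefore satisfies

$$\dot{\widetilde V}\le-c\,(\|\dot z_S\|^2+e^{-2\alpha t})\tag{2}$$

with $c>0$. It decreases to a limit $V_\infty$.

Suppose that $z_S$ lies in the relative interior of a face $\Phi$ of $\prod_{i\in S}\mathcal K_i$. Faces are products, and normal vectors are orthogonal to $\Phi$. So the gradient of $V$ along $\Phi$ satisfies $\|\nabla_\Phi V\|=O(\|\dot z_S\|+\|g\|)$. On the affine hull of $\Phi$, either $\|\nabla_\Phi V\|$ is bounded away from zero, or $V$ has a single critical value $V_\Phi$ and $|V-V_\Phi|=O(\|\nabla_\Phi V\|^2)$. There are finitely many faces, and for large $t$ we have $|V-V_\infty|\le|V-V_\Phi|$ for each such value. Hence

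$$\widetilde V-V_\infty=O(\|\dot z_S\|^2+e^{-2\alpha t}).$$

By (2), $\widetilde V-V_\infty$ decays exponentially. So does $\int_t^{t+1}\|\dot z_S\|$, by (2) and the Cauchy–Schwarz inequality.

This completes the induction. The limit is an equilibrium by continuous dependence. ∎

## V. Universal Behavior of Opinions

In this section, we assume the following.

**(IC) (An irreversible critical component).** Some component $S$ is not sign-reversible, and $J_S(w)$ is critical for some $w>\theta$. •

A nearly critical topic relaxes slowly, so it acts as a memory. We show that irreversibility lets three agents combine such memories with arbitrary signs, although all prices are positive. The budgets then supply the nonlinearity.

### A. What irreversibility provides

**Lemma 5.1 (Degenerate weights are rare).** Let $S$ be any component and $\Delta(w)=\det J_S(w)$. If $\Delta'$ is a nonzero polynomial of degree less than $|S|$, then the common real zeros of $\Delta$ and $\Delta'$ have codimension at least two.

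*Proof:* It suffices to show that $\Delta$ is irreducible. This is classical [16], and we recall a proof. Since $\Delta$ has degree one in each $w_i$, $i\in S$, two nonconstant factors would involve disjoint variables. For $w_i$ in one factor and $w_k$ in the other, Jacobi's identity would give

$$(\mathrm{adj}\,J_S)_{ik}(\mathrm{adj}\,J_S)_{ki}=\partial_i\Delta\,\partial_k\Delta-\Delta\,\partial_i\partial_k\Delta\equiv0.$$

Write $J_S=[t]^{-1}-A_S$ and expand $J_S^{-1}=[t]+[t]A_S[t]+\cdots$. In entry $(i,k)$, the product of the $t_l$ over the nodes of a shortest path from $k$ to $i$ arises from that path alone. So no entry vanishes identically, a contradiction. ∎

**Lemma 5.2 (Three kinds of critical topic).** Under (IC), there are three agents, relabeled $1,2,3$, and vectors $w^{(1)},w^{(2)},w^{(3)}>\theta$ with the following properties. Each $J(w^{(r)})$ is critical, with null vectors $v^{(r)},u^{(r)}$. For $i\le3$, the entry $u_i^{(r)}$ is nonzero and its sign does not depend on $r$. The vectors

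$$h^{(r)}=\big(v_i^{(r)}/u_i^{(r)}\big)_{i\le3}$$

form a basis of $\mathbb R^3$, and $h_3^{(r)}>0$.

*Proof:* We first work on $S$. At a critical point, $\partial_i\Delta=Cu_iv_i$ with $C\ne0$. Nearby, $\{\Delta=0\}$ is thus a smooth hypersurface on which $J_S$ is critical. By Lemma 5.1, we may move along it so that all $u_iv_i\ne0$.

For $v'$ near $v$, put $w_i'=-(L_Sv')_i/v_i'$. Then $w'>\theta$, and $J_S(w')$ is critical with right null vector $v'$. Its left null vector $u'$ depends smoothly on $v'$. Let $Y$ be the span of the vectors $h'=[u']^{-1}v'$, as $v'$ ranges over a small neighborhood of $v$. We claim that $\dim Y\ge3$.

Put $X=[u]J_S(w)[v]$, so that $X\mathbf 1=X^\top\mathbf 1=0$. Vary $v'$ in an arbitrary direction $[v]a$. Let $[u]b$ and $\omega$ be the resulting derivatives of $u'$ and $w'$. Differentiating the two null vector equations gives

$$Xa=-[u][v]\omega=X^\top b.$$

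With $h=[u]^{-1}v$, the space $[h]^{-1}Y$ contains $\mathbf 1$ and $a-b$, and

$$X^\top(a-b)=(X^\top-X)a.$$

If $X$ were symmetric, $q_i=u_i/v_i$ would make $S$ sign-reversible. So $X^\top-X$ is a nonzero skew-symmetric matrix, and its rank is at least two. The restriction of $X^\top$ to $[h]^{-1}Y$ therefore has rank at least two and annihilates $\mathbf 1$. This proves the claim.

Take three independent vectors $h'$ as the columns of a matrix. Since $u^\top v=1$, one row is positive, and we call its agent $3$. Choose agents $1,2$ so that the three rows are independent.

Finally, give the agents outside $S$ weights so large that the other diagonal blocks of $J$ have eigenvalues with positive real parts. Then $J$ is block triangular and critical. Its right null vector is supported on $S$ and downstream of it, and its left null vector on $S$ and upstream of it. Their restrictions to $S$ are the normalized null vectors of $J_S$. ∎

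Truncate $u^{(r)},v^{(r)}$ to agents $1,2,3$. For $c\in\mathbb R^3_{>0}$, call $([c]v^{(r)})([c]u^{(r)})^\top$ a *topic matrix*, with *input vector* $[c]u^{(r)}$.

**Lemma 5.3 (Sums of topic matrices).** There is a rank-one matrix $Q_0$, with $(Q_0)_{33}>0$, such that every $3\times3$ matrix near $Q_0$ is a sum of six topic matrices whose input vectors span $\mathbb R^3$.

*Proof:* Let $s\in\{\pm1\}^3$ be the common sign vector of the $u^{(r)}$. The topic matrices are the matrices $[h^{(r)}]bb^\top$ with $b$ in the open orthant of $s$. Consider

$$Q(b_1,b_2,b_3)=\sum_{r=1}^3[h^{(r)}]b_rb_r^\top,\qquad Q_0=Q(s,s,s).$$

Then $Q_0$ has rank one and $(Q_0)_{33}>0$. A matrix $Z$ orthogonal to the range of the derivative of $Q$ at $(s,s,s)$ satisfies

$$([Zs]+Z^\top[s])\,h^{(r)}=0,\qquad r=1,2,3.$$

Hence $[Zs]+Z^\top[s]=0$. This forces $Z$ to be diagonal, and then zero. By the inverse function theorem, every matrix near $Q_0$ is a sum of three topic matrices. To obtain the spanning property, first subtract three small topic matrices with independent input vectors. ∎

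### B. Budgets as threshold units

For $j=1,\dots,M$, fix a vector $\bar w^j>\theta$ such that $J_j=J(\bar w^j)$ is critical, with null vectors $v^j,u^j$. Fix also $d_j>0$, $\bar c^j\in\mathbb R^n_{>0}$, $\beta\in\mathbb R^n$ and $R>0$. Put $C_j=[\bar c^j]$ and

$$G(t)=\sum_{j=1}^Me^{-d_jt}\,(C_jv^j)(C_ju^j)^\top.$$

Consider the instance with topics $0,1,\dots,M$, all preferences equal to a constant $\Omega$, and

$$w_i^0=\epsilon^{-1},\quad c_i^0=1,\quad w_i^j=\bar w_i^j+\epsilon d_j,\quad c_i^j=\epsilon\bar c_i^j,\quad B_i=\Omega\,c_i^\top\mathbf 1-\epsilon\beta_i.\tag{3}$$

It is admissible for small $\epsilon>0$. For the rest of this section, we measure time in units of $1/\epsilon$. We use the affine coordinates

$$\nu=(\Omega\mathbf 1-z^0)/\epsilon,\qquad y^j=z^j-\Omega\mathbf 1+\epsilon^2C_j\nu,\qquad\xi_j=(u^j)^\top y^j.$$

A *history* is a measurable function $\nu$ on $(-\infty,0)$ with $|\nu|\le R$. We associate with it the state

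$$z^0=\Omega\mathbf 1-\epsilon\big(\beta-(G*\nu)(0)\big)_+-\epsilon^2\mathbf 1,\qquad z^j=\Omega\mathbf 1-v^j(C_ju^j)^\top(e_{d_j}*\nu)(0).\tag{4}$$

A solution *continues* the history if it starts within distance $\epsilon^3$ of (4). Its coordinate $\nu$ then extends the history to $t\ge0$.

**Lemma 5.4 (Reduction to a threshold equation).** There is an $\Omega$ such that the following holds for all small $\epsilon$. The ball of radius $\epsilon^3$ about (4) lies in $\mathcal K$. If a solution continues a history and $|\nu|\le R$ on $[0,t^*)$, where $t^*\ge0$, then on $[0,t^*]$

$$\nu=(\beta-G*\nu)_++O(\epsilon),\tag{5}$$

$$\xi_j=-(C_ju^j)^\top(e_{d_j}*\nu)+O(\epsilon),\qquad\dot\xi_j=-d_j\xi_j-(C_ju^j)^\top\nu+O(\epsilon).\tag{6}$$

The constants do not depend on $t^*$, the history or the solution. For each such $\epsilon$, the conclusions persist under sufficiently small changes of $A,w,p,c,B$.

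*Proof:* The deviation of (4) from $\Omega\mathbf 1$ is bounded independently of $\Omega$, and each budget has slack at least $\epsilon^2$ there. This proves the first claim. It also follows from (4) that (5) holds at $t=0$.

While all opinions are positive, the normal force on agent $i$ is $-\mu_ic_i$ with $\mu_i\ge0$, and $\mu_i=0$ when the budget is slack. Since $L\mathbf 1=0$, equation (1) becomes

$$\epsilon^2\dot\nu=\mu-\nu-\epsilon L\nu,\qquad\dot z^j=-(J_j/\epsilon+d_jI)(z^j-\Omega\mathbf 1)-C_j\mu.$$

The budget constraints read $\nu\ge\beta+\sum_jC_j(z^j-\Omega\mathbf 1)$. The multiplier $\mu$ cancels in $\dot y^j$. With $s=\beta+\sum_jC_jy^j$, we get

$$\epsilon^2\dot\nu=\mu-\nu+O(\epsilon),\qquad\dot y^j=-(J_j/\epsilon+d_jI)y^j-C_j\nu+O(\epsilon),\tag{7}$$

$$\mu_i\ge0,\qquad\nu_i\ge s_i-\epsilon,\qquad\mu_i=0\ \text{ if }\ \nu_i>s_i+\epsilon.\tag{8}$$

By (P1), $\mu_i\|c_i\|\le\|f_i\|$, which is bounded for fixed $\epsilon$ and $\Omega$. Hence (7) and (8) survive sufficiently small changes of the parameters. We use only these relations below.

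Criticality gives $e^{-J_jt/\epsilon}=v^j(u^j)^\top+O(e^{-\alpha t/\epsilon})$ for some $\alpha>0$. The remainder has integral $O(\epsilon)$. Variation of constants and (4) yield

$$y^j=-v^j(C_ju^j)^\top(e_{d_j}*\nu)+O(\epsilon),$$

uniformly in time. Together with (7), this proves (6) and gives $s=\beta-G*\nu+O(\epsilon)$. It also bounds $y^j$ independently of $\Omega$, so no opinion reaches zero if $\Omega$ is large.

It remains to bound $\gamma_i=\nu_i-(s_i)_+$, which is $O(\epsilon)$ initially. Since $\mu_i\ge0$, (7) gives $\nu_i\ge-O(\epsilon)$. With (8), this gives $\gamma_i\ge-O(\epsilon)$. Also, $\dot s=O(1/\epsilon)$ by (7). Whenever $\gamma_i>\epsilon$, we have $\mu_i=0$, and so

$$\epsilon^2\dot\gamma_i\le-\nu_i+O(\epsilon)\le-\gamma_i+O(\epsilon).$$

Thus $\gamma_i\le O(\epsilon)$, which proves (5). ∎

We now keep the budget of agent $3$ exhausted. This makes the kernel seen by agents $1,2$ essentially arbitrary. Write $\nu_I=(\nu_1,\nu_2)^\top$.

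**Lemma 5.5 (Arbitrary feedback between two budgets).** Assume (IC). Let $H$ and $\psi$ be integrable kernels with values in $\mathbb R^{2\times2}$ and $\mathbb R^d$. Let $\beta^0\in\mathbb R^2$, $R\ge3$ and $\delta>0$. There are an instance (3), affine functions $\Psi,\xi$ of the state, and an extension of each history $\nu_I$ to a history $\nu$, continuous in the supremum norm, with the following property. If a solution continues this history and $|\nu_I|\le R$ on $[0,t^*)$, then on $[0,t^*]$

$$|\nu_I-(\beta^0+H*\nu_I)_+|\le\delta,\qquad|\Psi-\psi*\nu_1|\le\delta,\tag{9}$$

$$|\xi-e_1*\nu_2|\le\delta,\qquad|\dot\xi+\xi-\nu_2|\le\delta.\tag{10}$$

This persists under sufficiently small changes of the parameters.

*Proof:* By (P3), after reducing $\delta$, we may assume that $H=\sum_{p=1}^PH^{(p)}e_p$ and $\psi=\sum_{p=1}^P\psi^{(p)}e_p$. Write $Q_0$ as a positive multiple of $\binom a1\binom b1^\top$, with $a,b\in\mathbb R^2$. Choose $\sigma>0$ with $\sigma|a|\le\delta/2$ and $2\sigma|b|R\le1/2$. Put

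$$Q_p=\Gamma\binom{\sigma a}1\binom{\sigma b}1^\top-\begin{pmatrix}H^{(p)}&0\\0&0\end{pmatrix}.$$

Multiplying a topic matrix on both sides by the same positive diagonal matrix only rescales its prices. So for large $\Gamma$, Lemma 5.3 expresses each $Q_p$ as a sum of six topic matrices with spanning input vectors. Use these $6P$ topics, with $d_j=p$ and with $\bar c_i^j=1$ for $i>3$. The leading $3\times3$ block of $G$ is then $\sum_pQ_pe_p$.

Put $g=\Gamma\sum_pe_p$, and define $\rho$ through Laplace transforms by $\hat\rho=\hat g/(1+\hat g)$. The function $1+\hat g$ has $P$ simple negative zeros, one between each pair of consecutive poles and one to the left of all of them. The residues of $\hat\rho$ there are $-1/\hat g'>0$. Hence

$$\rho\ge0,\qquad\bar\rho:=\|\rho\|_1=\hat\rho(0)<1,\qquad\rho+\rho*g=g.$$

Choose

$$\beta_3=\frac2{1-\bar\rho},\qquad\beta_I=\beta^0+\sigma\bar\rho\beta_3a,\qquad\beta_i=-1-R\|G\|_1\quad(i>3).$$

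Extend the history by $\nu_3=2-\sigma\rho*(b^\top\nu_I)$ and by $\nu_i=0$ for $i>3$. Put $\chi=\nu_3+\sigma b^\top\nu_I$ and $\zeta=g*\chi$. For $t<0$, these definitions give $\nu_3=\beta_3-\zeta$ and $|\nu_3-2|\le1/2$.

By (5), the bounds $|\nu_3-2|\le1$ and $|\nu_i|\le1$ for $i>3$ hold strictly at $t=0$. As long as they hold and $t\le t^*$, (5) gives $\nu_i=O(\epsilon)$ for $i>3$, and $\nu_3=\beta_3-\zeta+O(\epsilon)$. Therefore

$$\chi+g*\chi=\beta_3+\sigma b^\top\nu_I+O(\epsilon)$$

at all earlier times. Convolving with $\rho$ yields $|\zeta-\bar\rho\beta_3|\le1/2+O(\epsilon)$. So $|\nu_3-2|\le1/2+O(\epsilon)$, and by continuity the bounds persist up to $t^*$.

The first two rows of (5) now read

$$\nu_I=\big(\beta^0+H*\nu_I-\sigma(\zeta-\bar\rho\beta_3)a\big)_++O(\epsilon).$$

This proves the first part of (9) for small $\epsilon$. Finally, the input vectors belonging to each $p$ span $\mathbb R^3$. By (6), suitable linear combinations of the $\xi_j$ equal $e_p*\nu_1$ and $e_p*\nu_2$ up to $O(\epsilon)$, and satisfy the corresponding differential equations up to $O(\epsilon)$. They provide $\Psi$ and $\xi$. ∎

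### C. A clock and the emulation

Agent $2$ will keep time. We use a piecewise linear oscillator of the type studied in [17]:

$$\dot y=-y+q+\tfrac32y_+,\qquad\dot q=1-y.\tag{11}$$

**Lemma 5.6 (A clock that contains every harmonic).** System (11) has an asymptotically stable periodic orbit, of period $T$, on which $y$ changes sign. Choose its time origin so that $y(0)<0$, and put $\phi=y_+$ and $\xi^*=e_1*\phi$. Then:

1. Every continuous $T$-periodic function is a uniform limit of functions $h*\phi$ with $h$ integrable.
2. The function $\xi^*-\xi^*(0)$ has exactly two zeros per period, both simple. Those with negative derivative are the multiples of $T$.

*Proof:* We have $\ddot y-\frac12\dot y+y=1$ for $y>0$, and $\ddot y+\dot y+y=1$ for $y<0$. A solution that crosses $y=0$ upward with speed $v_0>0$ returns with speed $v_1$. Here $v_1>v_0$, because $\dot y^2+(y-1)^2$ increases while $y>0$. The solution then crosses upward again, with speed $v_2$. This speed is positive, since $y=\dot y=0$ implies $\ddot y=1$, which is incompatible with arrival from below.

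The return map $v_0\mapsto v_2$ is thus analytic and increasing. It has a positive limit as $v_0\to0$. As $v_0\to\infty$,

$$v_2/v_0\to\exp(\pi/\sqrt{15}-\pi/\sqrt3)<1.$$

Hence $v_2-v_0$ changes from positive to negative at some isolated zero. This zero gives an asymptotically stable periodic orbit.

Let $y>0$ on $(\alpha,\alpha')\subset(0,T)$. As periodic distributions,

$$\ddot\phi-\tfrac12\dot\phi+\phi=\mathbb 1_{(\alpha,\alpha')}+v_0\delta_\alpha+v_1\delta_{\alpha'}.$$

For $s\in(2\pi\mathrm i/T)\mathbb Z\setminus\{0\}$, the integral of the right side against $e^{-st}$ over one period is

$$s^{-1}\big(e^{-s\alpha}(1+sv_0)-e^{-s\alpha'}(1-sv_1)\big).$$

It is nonzero because $|1+sv_0|<|1-sv_1|$. The mean of $\phi$ is positive. So no Fourier coefficient of $\phi$ vanishes, and every trigonometric polynomial equals $h*\phi$ for some $h$ supported on $[0,T]$. This proves Claim 1.

On $(\alpha,\alpha')$, $y$ agrees with a growing oscillation about $1$. The minimum of that oscillation preceding $\alpha$ is negative, and so is the next one. Thus $\phi$ rises once and falls once. Now $(e^t\dot\xi^*)'=e^t\dot\phi$, and $\dot\xi^*=-\xi^*<0$ wherever $\phi=0$. By periodicity, $\dot\xi^*$ has exactly two zeros per period. Claim 2 follows. ∎

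**Theorem 5.7 (Universality).** Under (IC), the pair $(A,\theta)$ is universal. The emulating instances can be chosen so that all preferences are equal and the unconstrained dynamics $\dot z=-f(z)$ converge exponentially to consensus.

*Proof:* The last assertion holds for every instance (3) with small $\epsilon$, since the eigenvalues of $J_j+\epsilon d_jI$ and $\epsilon^{-1}I+L$ have positive real parts. Fix $F$ and $\eta\le1$. We choose data for Lemma 5.5 so that agent $1$ evaluates a neural network, one unit at a time.

*Step 1: The network.* By (P4), there is a two-layer network with units

$$\alpha_l=\Big(b_l+\sum_{l'}W_{ll'}\alpha_{l'}\Big)_+,\qquad l=1,\dots,N,\tag{12}$$

whose input-output map $\widehat F$ is within $\eta/4$ of $F$ on $[-1,2]^d$. Here the units $l\le N-d$ read only the previous values of the last $d$ units, which form the input. The last $d$ units then read only the units $l\le N-d$, and form the output. Taking positive parts at the output is harmless because $F\ge0$. Choose $R\ge3$ so that $R-1$ bounds $\phi$ and all unit values for inputs in $[-1,2]^d$.

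*Step 2: The kernels.* Put $s_l=2^{l-N-2}T\le T/4$ and $\omega=s_1/20$. For $l\ne l'$, let $\tau_{ll'}\in(0,T)$ be $s_l-s_{l'}$ modulo $T$. Distinct ordered pairs give distinct values. These values, the $s_l$ and $T$ are all multiples of $20\omega$. Define

$$H_{11}(t)=\frac1{2\omega}\sum_{l\ne l'}W_{ll'}\mathbb 1_{\{|t-\tau_{ll'}|\le3\omega\}},\qquad\psi_i(t)=\frac1{2\omega}\mathbb 1_{\{|t-T+s_{N-d+i}|\le3\omega\}}.$$

Let $\Lambda=R\|H_{11}\|_1+\max_l|b_l|+1$, and let $\gamma>0$ be small. Choose a continuous $T$-periodic function $b$ as follows. It equals $-\Lambda$ outside the intervals $|t-s_l|\le\omega$. On the $l$th interval it is at most $b_l$, with equality for $|t-s_l|\le(1-\gamma)\omega$. By Lemma 5.6, choose $H_{12}$ with $|H_{12}*\phi-b|\le\gamma$.

Finally, put $H_{21}=0$ and $\beta^0=(0,1)^\top$, and let $H_{22}$ have Laplace transform $\frac32s/(s^2+s+1)$. Apply Lemma 5.5, with $\delta$ chosen last.

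To encode $x$, put $t_{-1}=-3T/4$ and take the history $\nu_2(t)=\phi(t-t_{-1})$. Let $\nu_1$ equal the $i$th entry of $x$ for $|t-t_{-1}-s_{N-d+i}|\le\omega$, and vanish elsewhere. Formula (4) gives a continuous map $E$.

Consider a solution that continues this history, and suppose that $|\nu_I|\le R$ on $[0,t^*)$. Below, $o(1)$ tends to zero with $\delta$, uniformly in $x$, the solution, $t^*$ and $t\le t^*$.

*Step 3: The clock.* Let $(y,q)$ be the solution of

$$\dot y=-y+q+\tfrac32\nu_2,\qquad\dot q=1-y$$

that is bounded in the past. Then $y=1+H_{22}*\nu_2$, and $(y,q)$ lies on the periodic orbit for $t\le0$. Afterwards, by (9), it solves (11) with a disturbance of size at most $3\delta/2$.

It follows that $(y,q)$ stays within $o(1)$ of the orbit. Indeed, by asymptotic stability, the flow of (11) takes any small neighborhood of the orbit into the neighborhood of half the radius in a fixed time, while remaining near the orbit. For small $\delta$, Gronwall's inequality shows that the disturbed flow returns to the original neighborhood, and we iterate. In particular, $|\nu_2|\le R-1/2$.

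By Gronwall's inequality again, on each interval of fixed length $\nu_2$ is within $o(1)$ of a translate of $\phi$. Since the kernels are integrable, $e_1*\nu_2$ and $H_{12}*\nu_2$ are within $o(1)$ of the matching translates of $\xi^*$ and $H_{12}*\phi$. By (10), $\xi$ and $\dot\xi$ are likewise close to the translates of $\xi^*$ and $\dot\xi^*$.

Put $\ell=\xi-\xi^*(0)$. By Lemma 5.6, its zeros are uniformly transversal. Its downward crossings $t_0,t_1,\dots$ recur with $t_k-t_{k-1}=T+o(1)$. For small $\delta$, we therefore have $|t_k-t_{k-1}-T|\le\omega$ and

$$|(H_{12}*\nu_2)(t)-b(t-t_k)|\le2\gamma,\tag{13}$$

where $t_k$ is the last of the times $t_{-1},t_0,\dots$ not exceeding $t$.

*Step 4: The computation.* Let $I_{k,l}$ be the window $|t-t_k-s_l|\le\omega$, and let $\alpha_{k,l}$ be the average of $\nu_1$ over it. By (9), (13) and the choice of $\Lambda$, we have $|\nu_1|\le\delta$ outside the windows.

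Let $t\in I_{k,l}$ with $k\ge0$. The term of $(H_{11}*\nu_1)(t)$ with delay $\tau_{l_1l_2}$ integrates $\nu_1$ over an interval of radius $3\omega$. This interval can meet $I_{k',l'}$ only if $k'\in\{k,k-1\}$ and

$$|(k-k')T+s_l-s_{l'}-\tau_{l_1l_2}|\le6\omega.$$

The left side is a multiple of $20\omega$, so it vanishes. Hence $(l_1,l_2)=(l,l')$, with $k'=k$ if $l'<l$ and $k'=k-1$ if $l'>l$. In that case the interval contains the whole window. Consequently,

$$(H_{11}*\nu_1)(t)=\sum_{l'}W_{ll'}\alpha_{k',l'}+O(\delta).$$

Put $\bar\alpha=(b_l+\sum_{l'}W_{ll'}\alpha_{k',l'})_+$. For small $\delta$, (9) and (13) give $-\delta\le\nu_1\le\bar\alpha+3\gamma$ on $I_{k,l}$. They also give $\nu_1\ge\bar\alpha-3\gamma$ on a fraction $1-\gamma$ of this window. Hence

$$|\alpha_{k,l}-\bar\alpha|\le\gamma(\bar\alpha+4),$$

so the window averages follow (12) approximately.

Let $\tilde x_k=(\alpha_{k-1,N-d+i})_{i\le d}$, so that $\tilde x_0=x$. Suppose that $\tilde x_k\in[-1,2]^d$. Applying the last estimates to the two layers gives $|\nu_1|\le R-1+O(\gamma)$ during cycle $k$, and

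$$\tilde x_{k+1}=\widehat F(\tilde x_k)+O(\gamma).$$

The constants depend only on the network (12). For small $\gamma$, induction yields $\tilde x_k\in[-1,2]^d$, $|\tilde x_{k+1}-F(\tilde x_k)|\le\eta/2$, and $|\nu_1|\le R-1/2$.

Thus $|\nu_I|$ never reaches $R$, and all estimates hold for all time. Step 3 gives (E1). By (9) and the choice of $\psi$, we have $\Psi(z(t_k))=\tilde x_k+O(\delta)$. Uniform continuity of $F$ then gives (E2). We used only (9) and (10), so the emulation is robust. ∎

**Remark 5.8 (The role of the budgets).** The agents in Theorem 5.7 agree on the ideal allocation, and each topic is stable when unconstrained. The budgets alone cause the complex behavior. The construction needs widely separated weights and prices, and we give no bound on the number of topics in terms of $F$ and $\eta$. •

## VI. When There Are No Negative Cycles

Assume (NC), and fix a node in a component $S$. All walks from that node to $i\in S$ have the same sign $s_i$, so $s_is_ka_{ik}=|a_{ik}|$ on $S$. Thus $[s]J_S(\theta)[s]$ is the matrix that defines $\lambda_S(\theta)$. If $\lambda_S(\theta)<0$, then by (P2)

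$$w=\theta-\lambda_S(\theta)\mathbf 1>\theta\quad\text{makes }J_S(w)\text{ critical},\tag{14}$$

and both null vectors can be taken with sign vector $s$. Moreover, a sign-reversible component is reversible, because positive two-cycles force neighboring $q_i$ to have the same sign.

We first show that few topics are needed to destroy convergence.

**Lemma 6.1 (Periodic opinions with three topics).** Assume (NC). Suppose that a component $S$ is not reversible and has $\lambda_S(\theta)<0$. Then for every $m\ge3$, some admissible instance with $m$ topics has a nonconstant periodic solution.

*Proof:* Take $w$ as in (14) on $S$ and large outside $S$, so that $J=J(w)$ is critical. On $S$, put $X=[u]J_S[v]$ and expand

$$[v]^{-1}(\lambda I+J_S)^{-1}[u]^{-1}=\lambda^{-1}\mathbf 1\mathbf 1^\top+Z+O(\lambda).$$

For $a\perp\mathbf 1$ we have $XZa=a$. So $Z$ maps $\mathbf 1^\perp$ onto a complement of $\mathbb R\mathbf 1$, and $a^\top Za'=(Za)^\top X^\top(Za')$. The matrix $X$ is not symmetric, and $X+X^\top$ is the Laplacian of a connected graph with positive weights. Hence the bilinear form $Z$ on $\mathbf 1^\perp$ has a positive definite symmetric part and a nonzero skew part.

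Differences of coordinate vectors with a common base point span $\mathbf 1^\perp$. So there is a set $U$ of three agents such that the skew part is nonzero on the plane $\mathbf 1^\perp\subset\mathbb R^U$. Let $Z_0$ be the compression of $Z$ to this plane. Let $Y$ be its symmetric part, extended to $\mathbb R^U$ by $Y\mathbf 1=0$.

Since $m\ge3$, there are vectors $y_i\in\mathbb R^m$, $i\in U$, orthogonal to $\mathbf 1$ and with Gram matrix $Y$. For small $\epsilon$, the prices $c_i=\mathbf 1/\sqrt m+\sqrt\epsilon\,y_i$ are positive, and $c_i^\top c_k=1+\epsilon Y_{ik}$. Give the other agents unit prices. Define

$$M(\lambda)=\big((\lambda I+J)^{-1}_{ik}\,c_i^\top c_k\big)_{i,k\in U}.$$

Locally uniformly in $\sigma\ne0$,

$$[v_U]^{-1}M(\epsilon\sigma)[u_U]^{-1}=(\epsilon\sigma)^{-1}\mathbf 1\mathbf 1^\top+Y/\sigma+Z_U+O(\epsilon).$$

The determinant of this matrix, multiplied by $\epsilon\sigma/3$, tends to the determinant of $Y/\sigma+Z_0$ on the plane. The latter vanishes at $1/\sigma=-1\pm\mathrm i\omega$ for some real $\omega\ne0$. By Hurwitz's theorem, $M(\lambda)\mu=0$ for some $\mu\ne0$ and some nonreal $\lambda=O(\epsilon)$.

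Extend $\mu$ by zero, and put $x^j=-(\lambda I+J)^{-1}[c^j]\mu\ne0$. Then $\sum_jc_i^jx_i^j=0$ for $i\in U$. Take the admissible weights $w_i^j=w_i+\operatorname{Re}\lambda$. For $i\in U$, let $p_i^j=1+c_i^j/w_i^j$ and $B_i=c_i^\top\mathbf 1$. Give the other agents preferences $1$ and large budgets. For small $\gamma>0$, the curve

$$z^j(t)=\mathbf 1+\gamma\operatorname{Re}\big(x^je^{\mathrm it\operatorname{Im}\lambda}\big)$$

is feasible and exhausts the budgets in $U$. By (P1), it solves (1), with positive multipliers $1+\gamma\operatorname{Re}(\mu_ie^{\mathrm it\operatorname{Im}\lambda})$ for $i\in U$. ∎

We can now state the main result.

**Theorem 6.2 (Convergence or universality).** Assume (NC), and let $\theta\ge0$.

1. If each component $S$ is reversible or has $\lambda_S(\theta)\ge0$, then every solution of every admissible instance converges exponentially to an equilibrium.
2. Otherwise, $(A,\theta)$ is universal, and some admissible instance has positive topological entropy, as do all its small perturbations. Moreover, for every $m\ge3$, some admissible instance with $m$ topics has a nonconstant periodic solution.

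*Proof:* Claim 1 is Theorem 4.1. In the remaining case, (14) and the observation following it give (IC). Apply Theorem 5.7, Lemma 3.3 and Lemma 6.1. ∎

Assumption (A2) of [1] asks that each agent's preference weights exceed twice the total weight of its enemies. The next result shows that the factor two is exact.

**Corollary 6.3 (The threshold of very weak antagonism).** Let $\theta_i=\kappa\sum_{k:a_{ik}<0}|a_{ik}|$. If $\kappa\ge2$, all admissible instances converge on every directed signed network. If $0\le\kappa<2$, then $(A,\theta)$ is universal on every strongly connected network that satisfies (NC), is not reversible and has an antagonistic link.

*Proof:* The $i$th row sum of the matrix defining $\lambda_S(\theta)$ is at least $(\kappa-2)\sum_{k:a_{ik}<0}|a_{ik}|$. Equality holds if the network is strongly connected. Multiplying by the positive left eigenvector gives $\lambda_S(\theta)\ge0$ in the first case and $\lambda_S(\theta)<0$ in the second. Apply Theorems 4.1 and 6.2. ∎

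## VII. When Negative Cycles Are Allowed

On undirected networks, the constraints restore convergence even if the unconstrained dynamics are unstable [1]. The next result shows that this guarantee requires sign-reversibility.

**Corollary 7.1 (Instability without reversibility).** Suppose that a component $S$ is not sign-reversible, and that $J_S(w)$ has an eigenvalue with negative real part for some $w>\theta$. Then $(A,\theta)$ is universal, or some admissible single-topic instance has a nonconstant periodic solution.

*Proof:* Zero is a multiple eigenvalue of $J_S$ only where $\Delta=\sum_i\partial_i\Delta=0$. By Lemma 5.1, the complement of this set in $\{w>\theta\}$ is dense and path connected. Within it, join a large $w$ to an unstable one. Consider the first point at which an eigenvalue reaches the imaginary axis. If $J_S$ is critical there, then (IC) holds. Otherwise, $J$ has a nonzero imaginary eigenvalue. With $m=1$, $p_i=c_i=1$ and $B_i=2$, there are then small periodic solutions about the interior equilibrium $\mathbf 1$. ∎

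If only the signs of the links are known, we obtain a complete answer.

**Corollary 7.2 (Sign patterns that force convergence).** Fix a directed signed graph. All solutions converge, for all link magnitudes and all instances, if and only if each component has at least one of the following properties:

1. none of its agents has an enemy;
2. all its directed cycles have length two and are positive.

*Proof:* The first property gives $\lambda_S(0)\ge0$, by the row sums above. The second makes $S$ a tree of mutual links with matching signs, which is reversible. So Theorem 4.1 gives sufficiency.

Suppose that $S$ has neither property, and first that it contains a cycle of length at least three. Let $i\in S$ have an enemy. Choose magnitudes so that $l_{ii}<0$ and the products of the weights around the cycle in the two directions differ. Then $S$ is not sign-reversible. Let the other preference weights in $S$ tend to infinity together. One simple real eigenvalue of $J_S$ tends to $w_i+l_{ii}$, and the real parts of the others tend to $+\infty$. Hence $J_S$ is critical for some $w_i$ near $-l_{ii}>0$, and Theorem 5.7 applies.

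Otherwise, $S$ contains a pair with $a_{ik}<0<a_{ki}$. Take $a_{ik}=-5$, $a_{ki}=1$, $w_i$ near $3$, and all other preference weights equal to $1$. If the remaining links are removed, $J$ has a simple nonreal pair of eigenvalues with real part $(w_i-3)/2$. When those links are restored with small magnitudes, some $w_i$ near $3$ still makes the pair imaginary. This gives a periodic solution as in Corollary 7.1. ∎

## VIII. An Example

Consider the directed ring with $a_{12}=a_{23}=-1$ and $a_{31}=1$. It is structurally balanced, with factions $\{1,3\}$ and $\{2\}$, and it is not reversible. By Theorem 6.2, all admissible instances converge exactly when

$$\theta_1>1,\qquad\theta_2>1,\qquad(\theta_1-1)(\theta_2-1)(\theta_3+1)\ge1.$$

For every other $\theta\ge0$, these three agents are universal.

For $\theta=0$, Lemma 5.2 can be checked by hand. The weight vectors $(3/2,2,1)$, $(2,3/2,1)$ and $(4/3,2,2)$ make $J$ critical, with right null vectors $(2,-1,1)$, $(2,-2,1)$ and $(3,-1,1)$. The vectors $h^{(r)}$ are positive multiples of $(2,1,2)$, $(4,2,2)$ and $(3,1,3)$, which are linearly independent.

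## IX. Conclusions

On directed networks without negative cycles, detailed balance and one eigenvalue per component decide whether the single-budget model of [1] always converges. If the test fails, the same network can robustly emulate every continuous self-map of a cube, given enough topics and suitable private data. For general signed networks, we proved sufficient conditions for convergence and for universality, and classified the convergent sign patterns. An exact criterion for fixed weights with negative cycles remains open. So do the case of two topics and the least number of topics that permits chaos.
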